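# The Joint Cost of Local Updating and Top-K Compression in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning systems such as FedLuck, a device runs $k$ local gradient steps and uploads the largest $\delta$-fraction of its update, without error feedback. If all devices share one smooth strongly convex loss and compute exact gradients, each of these two mechanisms converges on its own. We show that together they can cycle forever, even with one device and two local steps. We then determine the largest safe global learning rate up to logarithmic factors. With local learning rate $1/L$ and staleness below $\tau$, it is $\tilde\Theta(\delta^{(k-1)/2}/\tau)$. The best-tuned method therefore needs $\tilde\Theta(\tau\kappa\,\delta^{-(k+1)/2})$ rounds at condition number $\kappa$, so each additional local step costs a factor $\delta^{-1/2}$ in the worst case. We also identify the exact exponent for every smaller local learning rate.

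## 1 Introduction

Asynchronous Federated Learning (AFL) saves communication in two ways. Local updating makes messages less frequent, and gradient compression makes them shorter. Song et al. [1] argue that the local updating frequency $k$ and the compression rate $\delta$ should be chosen together. Their framework, FedLuck, applies Top-K sparsification directly to the $k$-step update. They remark that longer local training tends to call for milder compression. At a fixed local learning rate, however, their bound has a non-vanishing term, so it does not reveal whether the two mechanisms are compatible.

Several lines of work bear on this issue. With one local step and one loss, Top-K is greedy coordinate descent, which converges [2,3]. The standard divergence example for Top-K needs devices with different losses [3]. Without compression, local updates on quadratics follow the gradient of a surrogate loss [4]. Charles and Rush [5] showed that such a surrogate need not exist, and exhibited circular dynamics with two different non-convex losses. Methods that combine both mechanisms usually rely on error feedback [6,7,8] or unbiased compression [9].

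These results leave the most favorable case unexplained: one convex loss, exact gradients, and no error feedback. Treating the update as a biased gradient, in the manner of [10], proves descent only for a local learning rate of order $\sqrt\delta/(kL)$. We know of neither a guarantee nor a counterexample for a constant local learning rate and small $\delta$.

We therefore ask: **With heterogeneity and noise removed, can local updating and Top-K compression destabilize each other, and how much must the server slow down to prevent it?** Our contributions are as follows.

- We prove convergence on every smooth convex loss when the global learning rate is at most $c\,\delta^{\gamma}/\tau$. The **coupling exponent** $\gamma$ is determined by a $k\times k$ matrix, and equals $(k-1)/2$ for local learning rate $1/L$.
- We prove that this is tight. Every global learning rate larger by a polylogarithmic factor fails on a strongly convex loss with polylogarithmic condition number.
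- We obtain the worst-case round complexity up to logarithms. For $k\ge2$, it is polynomially worse than that of random sparsification.

## 2 Preliminaries and Problem Formulation

### 2.1 Federated Learning

All devices hold the same loss $F:\mathbb R^d\to\mathbb R$, with minimum $F^*$. They use exact gradients and common values of $k$ and $\delta$. Let $\eta_l$ be the local learning rate and put $\varphi=\eta_l(F-F^*)$. From a model $w$, a device computes
$$z_0=w,\qquad p_j=\nabla\varphi(z_{j-1}),\qquad z_j=z_{j-1}-p_j,\qquad g(w)=w-z_k=\sum_{j=1}^kp_j .$$

The Top-K compressor $\mathcal C_\delta$ keeps $s=\lceil\delta d\rceil$ entries of largest magnitude. The quantity $|v|_s=\|\mathcal C_\delta(v)\|$ is a norm, and
$$\sqrt\delta\,\|v\|\le|v|_s\le\|v\|,\qquad\langle\mathcal C_\delta(v),v\rangle=|v|_s^2,\qquad\langle\mathcal C_\delta(v),v'\rangle\le|v|_s|v'|_s.\tag{1}$$

### 2.2 AFL with Bounded Staleness

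Let $S^t$ be the set of devices that report in round $t$, where rounds with no report are skipped. With global learning rate $\eta_g$, the aggregation rule of [1] is
$$w^{t+1}=w^t-\frac{\eta_g}{|S^t|}\sum_{i\in S^t}\mathcal C_\delta\big(g(w^{t-\tau_i^t})\big).\tag{2}$$
We allow any staleness $0\le\tau_i^t\le\min\{t,\tau-1\}$, which includes periodic aggregation. The case $\tau=1$ has no staleness, and $\eta_g=1$ is plain averaging.

## 3 The Joint Effect of Local Updating and Gradient Compression

We first review the cases in which nothing goes wrong. We then state the stability threshold, whose proof is in the appendices.

### 3.1 Illustrative Examples of Motivation

Let $F$ be $L$-smooth and strongly convex with condition number $\kappa$. Take $\eta_l=1/L$ and $\eta_g=\tau=1$. In each of the following cases, an error measure contracts by a factor $1-\delta/\kappa$ per round.

1. *No compression.* The method is gradient descent.
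2. *One local step, or a quadratic loss.* Then $g$ is the gradient of a 1-smooth, $1/\kappa$-strongly convex function with the same minimizer as $F$ (see [4]). Each round decreases this function by at least $\frac12|g|_s^2\ge\frac\delta2\|g\|^2$.
3. *Random coordinates in place of the largest ones.* Then $\mathbb E\|w^{t+1}-w^*\|^2=(1-\frac sd)\|w^t-w^*\|^2+\frac sd\|z_k-w^*\|^2$.

A failure therefore needs several local steps, varying curvature and greedy selection all at once. The first two allow $g$ to have a rotational component, because Hessians at successive local iterates need not commute. Our results measure how far greedy selection can amplify that rotation.

### 3.2 The Stability Threshold

**Assumption 1** (Smooth convex loss). *$F$ is convex and $L$-smooth, and attains its minimum.*

**Assumption 2** (Local training). *$k\ge2$ and $a:=\eta_lL\in(0,1]$.*

Throughout, $c$, $C$ and implied constants are positive and depend only on $k$ and $a$.

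Let $K$ be the $k\times k$ matrix with $1/a$ on the diagonal, ones below it and zeros above it. For nonzero $v\in\mathbb C^k$,
$$\operatorname{Re}v^*Kv=\Big(\frac1a-\frac12\Big)\|v\|^2+\frac12\Big|\sum_jv_j\Big|^2>0.\tag{3}$$
Define
$$\theta=\max_{v\ne0}|\arg v^*Kv|\in\Big(0,\frac\pi2\Big),\qquad\alpha=\frac{2\theta}\pi,\qquad\gamma=\frac\alpha{1-\alpha}.$$
We call $\gamma$ the **coupling exponent**.

**Proposition 1.** *If $\eta_l=1/L$, then $\gamma=(k-1)/2$. In general, $\gamma$ is within absolute constant factors of $(k-1)\eta_lL$.*

**Theorem 1** (Convergence). *Under Assumptions 1 and 2, suppose $\eta_g\tau\le c\,\delta^\gamma$. Then every run of (2) satisfies*
$$\sum_{t\ge0}\|\nabla F(w^t)\|^2\le\frac{CL\,(F(w^0)-F^*)}{\eta_g\delta^2}.$$
*If $F$ is also $(L/\kappa)$-strongly convex, then*
$$F(w^t)-F^*\le\frac{C\kappa^2}{\eta_g\tau\delta^2}\exp\Big(-\frac{c\,\eta_g\delta t}{\kappa}\Big)\,(F(w^0)-F^*).$$

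**Theorem 2** (Failure). *Under Assumption 2, there is a factor $\Pi=C\log^C(3/\delta)$ with the following property. If $\eta_g\tau\ge\Pi\,\delta^\gamma$, then some run of (2) on an $L$-smooth, $(L/\Pi)$-strongly convex loss does not converge. If moreover $\eta_g\tau\le2/a$, the run is periodic and its Top-K selections have no ties.*

In particular, plain averaging can cycle for all sufficiently small $\delta$, with a single device, no staleness and $k=2$.

Let $T^*$ be the least $T$ for which some $\eta_g$ guarantees $F(w^t)-F^*\le\frac14(F(w^0)-F^*)$ for all $t\ge T$. The guarantee must cover all dimensions, all $L$-smooth $(L/\kappa)$-strongly convex losses, and all runs of (2).

**Corollary 1** (Round complexity). *For $\kappa\ge\Pi$,*
$$\frac c\Pi\cdot\frac{\tau\kappa}{\delta^{1+\gamma}}\ \le\ T^*\ \le\ C\log\frac{3\kappa}\delta\cdot\frac{\tau\kappa}{\delta^{1+\gamma}}.$$

For $\eta_l=1/L$, the dependence on the compression rate is as follows, up to logarithms.

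| Local steps | Largest safe $\eta_g$ | Rounds | Total upload per device |
|---|---|---|---|
| $1$ (Sec. 3.1) | $1$ | $\delta^{-1}$ | $1$ |
| $2$ | $\delta^{1/2}$ | $\delta^{-3/2}$ | $\delta^{-1/2}$ |
| $k$ | $\delta^{(k-1)/2}$ | $\delta^{-(k+1)/2}$ | $\delta^{-(k-1)/2}$ |

Thus, for $k\ge2$, stronger compression increases the worst-case total upload. The key convergence factor of [1] scales as $\delta^{-1/2}$ for every $k$ as $\delta\to0$. That factor is derived with a vanishing local learning rate, so there is no contradiction. At a fixed local learning rate, $k$ enters the exponent of $\delta$.

**Tools.** The proof of Theorem 1 uses a Zames–Falb multiplier [11], a method brought into optimization by [12]. For Theorem 2, we follow [13] in building a symmetric cycle and then interpolating a loss through it. For $a=1$, the angle $\theta$ is familiar from numerical ranges of products of projections, including the value $\pi/6$ for two projections [14,15].

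We use the following interpolation theorem [16]. *Let $0\le\mu<a$. A finite family of triples $(z,p,\varphi)$ gives the points, gradients and values of an $a$-smooth, $\mu$-strongly convex function if and only if every ordered pair satisfies*
$$\varphi'-\varphi-\langle p,z'-z\rangle\ge\frac\mu2\|z'-z\|^2+\frac{\|p'-p-\mu(z'-z)\|^2}{2(a-\mu)}.\tag{4}$$

## 4 Conclusion

Local updating and Top-K compression interfere even when the data are identical, the gradients exact and the loss strongly convex. A single exponent, of order $(k-1)\eta_lL$, describes the resulting restriction on the server.

The results are worst-case statements for fixed $k$ and $a$. The counterexamples have very large dimension, and we make no claim that they arise in practice. For $\tau>1$ they use an adversarial staleness pattern, which need not come from periodic reporting. The polylogarithmic gap remains open, as does the threshold for devices with different $k_i$ and $\delta_i$.

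## Appendix A. Proof of Proposition 1

Let $a=1$, $V_0=0$ and $V_j=v_1+\dots+v_j$. Reading indices modulo $k+1$,
$$v^*Kv=\sum_{j=0}^{k}\overline{(V_j-V_{j-1})}\,V_j .$$
This form is unchanged when a constant is added to $V$, so $V_0=0$ is no restriction. It is circulant, with eigenvalues $1-e^{2\pi il/(k+1)}$. Hence $\theta=\frac\pi2-\frac\pi{k+1}$, which gives $\gamma=\frac{k-1}2$.

For general $a$, we have $|\operatorname{Im}v^*Kv|\le\frac{k-1}2\|v\|^2$, so (3) gives $\tan\theta\le(k-1)a$. For $k\ge3$, the vector $v_j=e^{2\pi ij/k}$ gives $\tan\theta\ge\frac a2\cot\frac\pi k$. For $k=2$, the vector $(1,i)$ gives $\tan\theta\ge a/2$. Finally, $\gamma=\theta/(\frac\pi2-\theta)$ lies between $\frac2\pi\tan\theta$ and $\frac\pi2\tan\theta$. ∎

## Appendix B. Proof of Theorem 1

The map $I-\nabla\varphi$ is nonexpansive, so $g$ is 2-Lipschitz and $\|p_{j+1}\|\le\|p_j\|$. Also $\frac12\|p_1\|^2\le\varphi(w)-\varphi(z_k)\le\langle p_1,g\rangle$. Therefore
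$$\|g\|\le k\|p_1\|,\qquad\|p_j\|\le\|p_1\|\le2\|g\|\le2\delta^{-1/2}|g|_s.\tag{5}$$
Put $\lambda=\eta_g\tau$. We may assume $\lambda\le1/64$.

**Step 1: Removing staleness.** Let $N_t=|g(w^t)|_s$. We claim that
$$\|g(w^{t+1})-g(w^t)\|\le4\eta_gN_t.\tag{6}$$
If this holds before time $t$, then $N_{t'}\le(1-4\eta_g)^{-\tau}N_t\le2N_t$ for $t-\tau\le t'\le t$. Hence $\|w^{t+1}-w^t\|\le2\eta_gN_t$, and (6) follows by induction. Summing it gives $\|g(w^{t'})-g(w^t)\|\le32\lambda N_t$ for $t-2\tau\le t'\le t$.

Set $y_r=w^{r\tau}$, $g_r=g(y_r)$ and $n_r=|g_r|_s$. Then $y_r=y_{r-1}-\lambda v_r$, where $v_r$ is a convex combination of vectors $\mathcal C_\delta(g')$ with $\|g'-g_r\|\le32\lambda n_r$. By (1),
$$\langle v_r,g_r\rangle\ge(1-96\lambda)n_r^2,\qquad\langle v_r,g_{r'}\rangle\le(1+32\lambda)n_rn_{r'}\quad\text{for all }r'.\tag{7}$$
We assume $n_0>0$, since otherwise (6) makes every $n_r$ zero.

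**Step 2: Choosing a horizon.** Let $\Sigma_T=\sum_{r=0}^Tn_r^2$ and $U_T=\sum_{r=0}^Tn_r$. Infinitely many $T$ satisfy
$$n_TU_T\le3\Sigma_T.\tag{8}$$
This is clear if $U_T$ is bounded. Otherwise $\Sigma_T/U_T^3\le1/U_T\to0$, so this ratio decreases infinitely often. At each such $T$,
$$1-n_T^2/\Sigma_T\ge(1-n_T/U_T)^3\ge1-3n_T/U_T,$$
which gives (8).

We take $T$ to be a sufficiently large horizon satisfying (8). Extend all sequences as constants for $r\le0$ and for $r\ge T$, and write $\Delta x_r=x_r-x_{r-1}$.

**Step 3: The multiplier.** Let $\epsilon\in(0,1)$, to be chosen later, and put $\rho=1-\epsilon$. Let $\xi$ have density $\frac{\sin\pi\alpha}\pi\xi^{-\alpha}(1-\xi)^{\alpha-1}$ on $(0,1)$, and let $\zeta=\rho\xi$. Define $W_m=\mathbb E\zeta^m$ for $m\ge0$. For $m\ge1$, define
$$b_m=\mathbb E[\zeta^{m-1}(1-\zeta);\,\xi\le\rho],\qquad e_m=\mathbb E[\zeta^{m-1}(1-\zeta);\,\xi>\rho].$$

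The Beta moments give $\sum_mW_mz^m=(1-\rho z)^{\alpha-1}$. The sequences $b_m$ and $e_m$ are positive and nonincreasing, and $b_m+e_m=W_{m-1}-W_m$. With $\chi=\mathbb P(\xi>\rho)\ge c\epsilon^\alpha$, we have
$$\sum_me_m=\chi,\qquad\sum_mb_m=1-\chi,\qquad\sum_mmb_m\le\epsilon^{\alpha-1},\qquad e_1\le2\epsilon\chi .$$
Write $(Ex)_r=\sum_{m\ge1}e_mx_{r-m}$. Our multiplier is
$$(Mx)_r:=x_r-\sum_{m\ge1}b_mx_{r-m}=\sum_{m\ge0}W_m\Delta x_{r-m}+(Ex)_r.\tag{9}$$

We bound $A=\sum_{r=1}^T\langle v_r,(Mg)_r\rangle$ from both sides. From (7) and $2n_rn_{r-m}\le n_r^2+n_{r-m}^2$,
$$A\ge(\chi-128\lambda)(\Sigma_T-n_0^2)-\epsilon^{\alpha-1}n_0^2.\tag{10}$$

**Step 4: Using convexity.** Let $z_{j,r}$ and $p_{j,r}$ be the local quantities computed from $y_r$. Put $\mathbf p_r=(p_{1,r},\dots,p_{k,r})$ and $q_{j,r}=z_{j-1,r}-p_{j,r}/a$. Then $y_r=q_{j,r}+(K\mathbf p_r)_j$ for every $j$. Since $\lambda v_r=-\Delta y_r$,
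$$-\lambda A=\sum_{j=1}^k\sum_r\langle\Delta q_{j,r},(Mp_j)_r\rangle+\sum_r\langle K\Delta\mathbf p_r,(M\mathbf p)_r\rangle.\tag{11}$$

Fix $j$ and suppress it from the notation. Let $\psi_r=\varphi(z_{j-1,r})-\|p_r\|^2/(2a)$, which lies in $[0,\varphi(y_r)]$. Inequality (4) with $\mu=0$ rearranges to $\langle p_r,q_r-q_{r'}\rangle\ge\psi_r-\psi_{r'}$. Shifting indices and summing by parts over $r\in\mathbb Z$,
$$\begin{aligned}\sum_r\langle\Delta q_r,(Mp)_r\rangle&=\sum_r\Big\langle p_r,\ q_r-q_{r-1}+\sum_m(b_m-b_{m+1})(q_r-q_{r+m})\Big\rangle\\&\ge\sum_r\Big(\Delta\psi_r-\sum_mb_m\Delta\psi_{r+m}\Big)=\chi(\psi_T-\psi_0).\end{aligned}$$
These sums converge absolutely, because $b$ is summable and the increments have finite support. The first term of (11) is therefore at least $-k\chi\varphi(y_0)$.

**Step 5: Using the angle.** Split the second term of (11) by (9). Let $\hat D$ be the Fourier transform of $\Delta\mathbf p$. By Parseval's identity, the part containing $W$ equals
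$$\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\Big[\overline{(1-\rho e^{-i\omega})^{\alpha-1}}\ \hat D^*K\hat D\Big]d\omega .$$
The two factors have absolute arguments at most $(1-\alpha)\pi/2$ and $\alpha\pi/2$. Hence this part is nonnegative.

The remaining part equals
$$\langle K\mathbf p_T,(E\mathbf p)_{T+1}\rangle-\chi\langle K\mathbf p_0,\mathbf p_0\rangle-\sum_{r=1}^T\Big\langle K\mathbf p_r,\ e_1\mathbf p_r-\sum_m(e_m-e_{m+1})\mathbf p_{r-m}\Big\rangle .$$
For large $T$ we have $\sum_{m>T}e_m\le e_1$, so $\|(E\mathbf p)_{T+1}\|\le e_1\sum_{r=0}^T\|\mathbf p_r\|$. The final sum has absolute value at most $\|K\|\,(2e_1\sum_{r=1}^T\|\mathbf p_r\|^2+\chi\|\mathbf p_0\|^2)$.

By (5) and (8), the remaining part is thus bounded in absolute value by $C_1\chi\delta^{-1}(\epsilon\Sigma_T+n_0^2)$, where $C_1\ge1$ depends only on $k$ and $a$. Consequently,
$$\lambda A\le k\chi\varphi(y_0)+C_1\chi\delta^{-1}(\epsilon\Sigma_T+n_0^2).\tag{12}$$

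**Step 6: Conclusion.** Choose $\epsilon=\lambda\delta/(4C_1)$. The hypothesis $\lambda\le c\,\delta^{\alpha/(1-\alpha)}$, with $c$ small, gives $\chi\ge256\lambda$. Also $\lambda\epsilon^{\alpha-1}\le C\chi/\delta$. Combine (10) with (12), divide by $\lambda\chi$, and let $T\to\infty$ along (8):
$$\sum_{r\ge0}n_r^2\le\frac C\lambda\Big(\varphi(y_0)+\frac{n_0^2}\delta\Big).\tag{13}$$
We have $n_0^2\le2k^2\varphi(y_0)$ and $N_t\le2n_{\lceil t/\tau\rceil}$. Together with (5) and (13), these prove the first claim.

Under strong convexity, (5) gives $\varphi(w)\le C\kappa|g(w)|_s^2/\delta$. The relations in Step 1 hold on every tail of the sequence, so (13) does too. Hence
$$\sum_{r'\ge r}n_{r'}^2\le Bn_r^2,\qquad B=\frac{C\kappa}{\lambda\delta}.$$
These tail sums contract by a factor $1-1/B$ at each step. It follows that $n_r^2\le Be^{-r/B}n_0^2$, which gives the second claim. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

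We first design scalar signals that obey the Top-K rule and whose rotation angle is just below $\theta$. We then realize them by $k$ symmetric matrices, and finally join those matrices into one convex loss.

### C.1 Scalar signals

Let $n$ be large, and write $\hat x(\omega)=\sum_tx_te^{-i\omega t}$ for $|\omega|\le\pi$. Set
$$b=\alpha-\frac1{\log n},\qquad Q=\big\lceil(\log n)^{3/(1-\alpha)}\big\rceil,\qquad h(\omega)=\min\{1,(n|\omega|)^{-b}\}.$$
Let $R$ be the probability sequence on $t\ge0$ defined by
$$\hat R(\omega)=n^{-b}\big(1-(1-\tfrac1n)e^{-i\omega}\big)^{-b}.$$
It is nonincreasing, and $\sum_{t<\ell}R_t\le C(\ell/n)^b$. Moreover, $ch\le|\hat R|\le Ch$ and $|\arg\hat R|\le b\pi/2$.

A *transition* is a pair of real sequences $(u,v)$, supported in $(-n,nQ]$, such that:

- $u_t\in\{0,1\}$ and $\sum_tv_t=1$;
- the partial sums $V_t=\sum_{t'<t}v_{t'}$ lie in $[0,1]$;
- $V_t=0$ whenever $u_t=1$.

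Later, $1-2V_t$ will be one coordinate of the update, and $u_t$ will record whether that coordinate is sent.

**Lemma 1.** *There are a finite multiset $\mathcal F$ of transitions and a number $m\in[n^\alpha/Q^2,n^\alpha]$ such that, averaging over $\mathcal F$ and uniformly in $\omega$,*
$$\mathbb E[\hat v\bar{\hat u}]=m\big(\hat R+O(h/\log^2n)\big),\qquad\mathbb E|\hat v|^2=O(Qh),\qquad\mathbb E|\hat u|^2=O(Q^4m^2h).$$

*Proof.* Let $\ell_j=2^j$, and let $J$ be the largest integer with $(\ell_J/n)^b\le Q^{-2}$. Obtain $R^{(j)}$ from $R$ by replacing its first $\ell_j$ entries with their mean. Put $D_j=R^{(j)}-R^{(j+1)}$ for $j<J$, and $D_J=R^{(J)}$. Then $\sum_{j\le J}D_j=R$.

For $j<J$, the sequence $D_j$ is supported in $[0,2\ell_j)$ and has sum zero. Its partial sums are nonnegative, and its $\ell^1$ norm is at most $C(\ell_j/n)^b$. Each $R^{(j)}$ is nonincreasing, so summation by parts gives
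$$|\hat D_j|\le\frac{C(\ell_j/n)^b}{\ell_j|\omega|}\qquad(j\le J).$$
Summing geometric series yields $\sum_{j<J}|\hat D_j|\le Ch$, and therefore $|\hat D_J|\le Ch$ as well.

Let $f_j$ be the uniform distribution on the integers in $(-\lceil\ell_j/Q\rceil,0]$. Then
$$|\hat f_j-1|\le\min\{2,\ell_j|\omega|/Q\},\qquad|\hat f_j|^2\le CQ(n/\ell_j)^bh.$$
Another geometric sum gives
$$\sum_{j\le J}|\hat D_j|\,|\hat f_j-1|\le C\sum_{j\le J}\Big(\frac{\ell_j}n\Big)^b\min\Big\{\frac1Q,\frac1{\ell_j|\omega|}\Big\}\le CQ^{b-1}h.\tag{14}$$

Put $m_0=n^b/Q$, so that $1\le CQm_0h$. For each $j\le J$, we construct a random transition with
$$\mathbb E[\hat v\bar{\hat u}]=m_0\big(\hat D_j\overline{\hat f_j}+O(h/Q)\big),\qquad\mathbb E|\hat v|^2=O(Qh),\qquad\mathbb E|\hat u|^2=O(Q^3m_0^2h).\tag{15}$$

*Level $J$.* Let $v$ be $D_J$ with its mass beyond $nQ$ moved to $nQ$. This changes the transform by at most $2ne^{-Q}=O(h/Q)$. Let the $u_t$ be independent Bernoulli variables with means $m_0f_J(t)\le n^b/\ell_J\le1$. Then $\mathbb E\hat u=m_0\hat f_J$ and $\mathbb E|\hat u|^2\le m_0+m_0^2|\hat f_J|^2$. Since $(n/\ell_J)^b\le2Q^2$, (15) follows.

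*Level $j<J$.* Put $N=(n/\ell_j)^b/Q$ and $\nu=\ell_j^b/Q$. Then
$$\nu N=m_0/Q,\qquad N|\hat D_j|\le C/Q,\qquad N\ell_j/n\le1/Q.$$
For $0\le t<n$, let $X_t=Y_t\prod_{i=1}^{3\ell_j}(1-Y_{t+i})$, and let $X_t=0$ otherwise. Here the $Y_t$ are i.i.d. Bernoulli variables chosen so that $\mathbb EX_t=N/n$. This is possible because $N/n\le1/(12\ell_j)$.

Ones of $X$ are more than $3\ell_j$ apart, and entries more than $3\ell_j$ apart are independent. Let $U$ be the uniform distribution on the integers in $[0,n)$, so that $|\hat U|\le Ch$. Then
$$\mathbb E\hat X=N\hat U,\qquad\mathbb E|\hat X|^2=N(1+O(1/Q))+O(N^2h).$$

Set $v=Q\,X*D_j+U(\cdot-2n)$. Given $X$, let the $u_t$ be independent Bernoulli variables with means $\nu(X*f_j)_t\le1$.

A one of $X$ at time $t$ creates ones of $u$ only in $(t-\ell_j,t]$. It raises $V$ only in $(t,t+2\ell_j)$, and by at most $CQ(\ell_j/n)^b\le C/Q$. All these intervals are disjoint and end before $2n$. Hence $(u,v)$ is a transition. Moreover,
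$$\begin{aligned}\mathbb E[\hat v\bar{\hat u}]&=\nu\overline{\hat f_j}\,\big(Q\hat D_j\,\mathbb E|\hat X|^2+O(Nh)\big),\\\mathbb E|\hat v|^2&\le2Q^2|\hat D_j|^2\,\mathbb E|\hat X|^2+Ch,\\\mathbb E|\hat u|^2&\le\nu N+\nu^2|\hat f_j|^2\,\mathbb E|\hat X|^2.\end{aligned}$$
Substituting the preceding estimates gives (15).

Finally, choose $j\in\{0,\dots,J\}$ uniformly and set $m=m_0/(J+1)$. Since $J=O(\log n)$, (14) and (15) give the three claimed estimates. The distribution has finite support and $\min h>0$, so the estimates survive a sufficiently close rational approximation of the probabilities. Clearing denominators gives $\mathcal F$. ∎

### C.2 Realization by symmetric matrices

**Lemma 2.** *There is $c_0>0$ with the following property. Let $0<\iota\le\theta/2$, $\mu>0$, and let $x,g\in\mathbb C^D$ have $\sigma=x^*g\ne0$. Suppose that*
$$|\arg\sigma|\le\theta-\iota,\qquad\|g\|^2\le c_0\iota^2|\sigma|,\qquad\mu\|x\|^2\le c_0\iota^2|\sigma|.$$
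*Then there are Hermitian matrices $H_1,\dots,H_k$ on $\mathbb C^{D+k}$, with spectra in $[\mu,a]$, such that*
$$\big[I-(I-H_k)\cdots(I-H_1)\big](x,0)=(g,g'),\qquad\|g'\|^2\le C|\sigma|.$$

*Proof.* Scale $x$ and $g$ by a common positive factor so that $|\sigma|=1$. Let $c_1$ be a small constant and put $a'=a(1-c_1\iota)$. For a Hermitian $k\times k$ matrix $G$, define
$$\sigma_j(G)=G_{jj}/a'+\sum_{i<j}G_{ij}.$$

Take a unit vector $v$ attaining $\theta$, and let $G_0=vv^*+c_1\iota I$. Then $\sum_j\sigma_j(G_0)=v^*Kv+O(c_1\iota)$. For small $c_1$, this number has real part at least $c$ and absolute argument at least $\theta-\iota$. Replacing $G_0$ by $\overline{G_0}$ conjugates it.

Hence $\sigma=\sum_j\sigma_j(G)$ for some $G=t_+G_0+t_-\overline{G_0}$ with $t_\pm\ge0$. Comparing real parts gives $c\le t_++t_-\le C$, so $G$ has spectrum in $[c\iota,C]$.

Write $\sigma_j=\sigma_j(G)$. For small $c_0$, the matrix $(G_{ij}-\|g\|^2\bar\sigma_i\sigma_j)$ is positive semidefinite. It therefore equals $(q_i^*q_j)$ for some $q_j\in\mathbb C^k$. Define
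$$p_j=(\sigma_jg/\sigma,\ q_j),\qquad z_0=(x,0),\qquad z_j=z_{j-1}-p_j.$$
Then $p_i^*p_j=G_{ij}$, and $\sum_jp_j=(g,g')$ with $\|g'\|\le C$. Also
$$z_{j-1}^*p_j=\sigma_j-\sum_{i<j}G_{ij}=\|p_j\|^2/a',$$
which implies $\|z_j\|\le\|z_{j-1}\|\le\|x\|$.

Let $y=p_j-\mu z_{j-1}$. Since $\|p_j\|^2\ge c\iota$, the real number $z_{j-1}^*y$ is at least $(1-Cc_0\iota)\|p_j\|^2/a'>0$. It follows also that $\|y\|\le\|p_j\|$. The Hermitian matrix
$$H_j=\mu I+\frac{yy^*}{z_{j-1}^*y}$$
maps $z_{j-1}$ to $p_j$, and its spectrum lies in $[\mu,\ \mu+a'/(1-Cc_0\iota)]$. Because $1\le\|x\|\|g\|$, we have $\mu\le c_0^2\iota^4$. The upper endpoint is therefore at most $a$ once $c_0$ is small enough in terms of $c_1$. ∎

### C.3 Realization by one convex loss

We add coordinates that move during local training but are never large enough to be sent. They act as a clock, which tells the loss which local step is in progress and resets in every round.

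**Lemma 3.** *Let $H_1,\dots,H_k$ be real symmetric matrices with spectra in $[\mu,a]$, where $0<\mu\le a/4$. Let $\mathcal X$ be a finite set of vectors of norm at most $B$. For every integer $D\ge CB^2$, there is an $a$-smooth, $\mu$-strongly convex function $\varphi$ whose $k$-step update satisfies*
$$g(x,\mathbf 1_D)=\Big(x-(I-H_k)\cdots(I-H_1)x,\ \ \big(1-(1-\tfrac a2)^k\big)\mathbf 1_D\Big)\qquad(x\in\mathcal X).$$

*Proof.* For $x\in\mathcal X$ and $1\le j\le k$, consider the point
$$\big((I-H_{j-1})\cdots(I-H_1)x,\ \ (1-\tfrac a2)^{j-1}\mathbf 1_D\big).$$
Prescribe there the value and gradient of $\varphi_j(z,y)=\frac12z^\top H_jz+\frac a4\|y\|^2$.

Pairs with the same $j$ satisfy (4), because $\varphi_j$ is $a$-smooth and $\mu$-strongly convex. For pairs with different $j$, the left side of (4) minus the right side is a sum over the two blocks. The first block contributes at least $-CB^2$. The second contributes
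$$\frac{(a/2-\mu)(a/2)}{2(a-\mu)}\|y-y'\|^2\ge cD.$$
Thus (4) holds, and an interpolating $\varphi$ exists. Its gradient steps pass through the prescribed points, which gives the formula. ∎

### C.4 Proof of Theorem 2

Use the staleness $\tau_i^t=t\bmod\tau$. Each block of $\tau$ rounds then performs one step
$$w\leftarrow w-\lambda\,\mathcal C_\delta(g(w)),\qquad\lambda=\eta_g\tau.$$
If $\lambda>2/a$, this diverges on the scalar loss $Lw^2/2$. So assume $\delta^\gamma\le\lambda\le2/a$.

Let $n_0$ be a large constant, and let $n\ge n_0$ be the least integer with $\lambda n^\alpha\ge Q^4$. Then $\lambda n^\alpha\le CQ^4$. Take $\mathcal F$ and $m$ from Lemma 1, so that $Q^2\le\lambda m\le CQ^4$.

**Periodic signals.** Let $P=2nQ$. For each transition and $-n\le t<P-n$, define
$$g_t=1-2V_t,\qquad x_t=\lambda\Big(\frac12\sum_{t'}u_{t'}-\sum_{t'<t}u_{t'}\Big).$$
Extend $x$, $g$, $u$ and $v$ so that a shift by $P$ reverses their signs. Then, for all $t$,
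$$x_{t+1}=x_t-\lambda u_t,\qquad g_{t+1}=g_t-2v_t,\qquad|g_t|\le1,$$
and $g_t=u_t$ whenever $u_t\ne0$.

Expand $x_t=\sum_\omega\tilde x(\omega)e^{i\omega t}$ over $\omega=\pi l/P$, with $l$ odd and $|l|<P$, and expand $g$ likewise. The coefficients are
$$\tilde x=\frac{\lambda\hat u}{P(1-e^{i\omega})},\qquad\tilde g=\frac{2\hat v}{P(1-e^{i\omega})}.$$
By Lemma 1,
$$\sigma(\omega):=\mathbb E[\bar{\tilde x}\tilde g]=\frac{2\lambda m\,\hat R\,(1+O(\log^{-2}n))}{P^2|1-e^{i\omega}|^2}.$$
Since $b\pi/2=\theta-\pi/(2\log n)$ and $P|1-e^{i\omega}|\ge2|l|$, we obtain
$$|\arg\sigma|<\theta-\frac1{\log n},\quad\mathbb E|\tilde g|^2\le\frac CQ|\sigma|,\quad\mathbb E|\tilde x|^2\le CQ^8|\sigma|,\quad\sum_\omega\sqrt{|\sigma|}\le CQ^3.\tag{16}$$
The constant in the second inequality does not depend on $n_0$.

To remove ties, replace $g$ by $(1-\varepsilon)g+\varepsilon u$. Then $g_t=u_t$ when $u_t\ne0$, and $|g_t|<1$ otherwise. There are finitely many frequencies, so (16) persists for small $\varepsilon>0$, after doubling the constants.

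**Matrices.** For each $\omega>0$, apply Lemma 2 to the vectors $(\tilde x(\omega))$ and $(\tilde g(\omega))$ indexed by $\mathcal F$, with $\iota=1/\log n$ and $\mu=c/Q^9$. Its hypotheses follow from (16), because $Q\ge\log^3n$. At $-\omega$, use the conjugate matrices.

These Fourier multipliers act on $P$-antiperiodic sequences with values in $\mathbb R^{\mathcal F}\oplus\mathbb R^k$. Identify such a sequence with its values at times $0,\dots,P-1$. The multipliers then become real symmetric matrices $H_1,\dots,H_k$, which have spectra in $[\mu,a]$ and commute with time shifts.

Let $\mathbf x_t$ and $\mathbf u_t$ be the shifts by $t$ of $(x,0)$ and $(u,0)$. The matrix $I-(I-H_k)\cdots(I-H_1)$ maps $\mathbf x_t$ to the shift by $t$ of a sequence $(g,g')$. By Lemma 2 and (16), the entries of $g'$ have magnitude at most $CQ^3|\mathcal F|^{1/2}$.

Replace each of the $kP$ auxiliary coordinates $y$ by $r$ coordinates equal to $y/\sqrt r$. For a suitable $r=O(Q^6|\mathcal F|)$, the new entries of $g'$ have magnitude below 1. This embedding is an isometry, and we extend each $H_j$ by $\mu I$ on the orthogonal complement of its range.

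**The loss.** Parseval's identity and (16) give $\|\mathbf x_t\|^2\le CQ^{14}P|\mathcal F|$. Apply Lemma 3 to $\mathcal X=\{\mathbf x_t\}$. It provides a function $\varphi$ in any total dimension $d\ge d_1$, for an integer
$$d_1\le CQ^{14}P|\mathcal F|.$$

Let $s$ be the total number of ones in the sequences $u$ of $\mathcal F$. The update $g(\mathbf x_t,\mathbf 1)$ has exactly $s$ entries of magnitude 1, namely the nonzero entries of $\mathbf u_t$. All its other entries are strictly smaller in magnitude. Keeping the $s$ largest therefore gives $(\mathbf u_t,0)$, and the iteration maps $(\mathbf x_t,\mathbf 1)$ to $(\mathbf x_{t+1},\mathbf 1)$. This orbit is periodic and nonconstant.

**The compression rate.** Lemma 1 at $\omega=0$ gives $s\ge m|\mathcal F|/2$. Using $n^\alpha\le CQ^4/\lambda$,
$$\frac s{d_1}\ge\frac{c\,n^{\alpha-1}}{Q^{17}}\ge\frac{c\,\lambda^{1/\gamma}}{Q^{17+4/\gamma}}.$$
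The same bound on $n$, together with $\lambda\ge\delta^\gamma$, gives $\log n\le C\log(3/\delta)$. Hence $s/d_1\ge\delta$ whenever $\lambda\ge\Pi\delta^\gamma$, for a suitable $\Pi=C\log^C(3/\delta)$.

Take $d=\lfloor s/\delta\rfloor\ge d_1$, so that $\lceil\delta d\rceil=s$. The loss $F=\varphi/\eta_l$ is $L$-smooth, with condition number at most $a/\mu\le CQ^9$. Enlarging $\Pi$ if necessary completes the proof. ∎

### C.5 Proof of Corollary 1

The upper bound is Theorem 1 with $\eta_g=c\,\delta^\gamma/\tau$.

For the lower bound, Theorem 2 forces $\eta_g<\Pi\delta^\gamma/\tau$. Run (2) without staleness on $F(w)=\frac L{2\kappa}\|w\|^2$, from $w^0=\mathbf 1$, in dimension $d\ge1/\delta$. Here $g(w)=\beta w$ with $0<\beta\le k/\kappa$.

Convergence requires $\eta_g\beta<2$, in which case all coordinates stay in $[-1,1]$. Their sum then falls by at most $2\delta d\,\eta_gk/\kappa$ per round. Reducing the loss by a factor of four requires this sum to fall from $d$ to at most $d/2$. Thus
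$$T^*\ge\frac{\kappa}{4k\eta_g\delta}\ge\frac{c\,\tau\kappa}{\Pi\,\delta^{1+\gamma}}.\qquad∎$$
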